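# Which Linear Rank Statistics Satisfy an Empirical Bernstein Inequality?

Claude

*Autonomous unpublished manuscript*

## Abstract

Peel, Anthoine and Ralaivola asked whether their empirical Bernstein inequalities for U-statistics extend to linear rank statistics. We determine the limit of this extension for binary labels, continuously distributed scores and score-generating functions $\varphi$ of bounded variation. An inequality with the sharp leading term and a remainder of order $\ln(1/\delta)/n$ holds for all distributions, sample sizes $n$ and levels $\delta$ if and only if $\varphi$ is absolutely continuous and the variation of $\varphi'$ on $[t,1-t]$ is $O(1/t)$. Necessity is proved against every consistent variance estimate, and the jackknife gives sufficiency. When the condition fails only away from the endpoints, we find the best remainder up to constants depending on $\varphi$. We also construct nondecreasing, continuously differentiable $\varphi$ for which no distribution-free 95% confidence interval has length $O(\sigma/\sqrt n+1/n)$, where $\sigma^2$ is the asymptotic variance.

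## 1 Introduction

Many criteria used in bipartite ranking give extra weight to the top of the list. Linear rank statistics offer a common language for them [4, 5]. Sort $n$ test points by increasing score, let $y_1,\dots,y_n\in\{0,1\}$ be their labels in that order, and set

$$T_n:=\sum_{j=1}^n y_j\int_{(j-1)/n}^{j/n}\varphi(u)\,du. \tag{1}$$

The choice $\varphi(u)=u$ corresponds to the AUC, powers $u^q$ emphasize high ranks, and $u\mathbb 1_{\{u\ge u_0\}}$ gives the local AUC.

For U-statistics, Peel, Anthoine and Ralaivola [13] obtained confidence intervals that adapt to an estimated variance, and they closed their paper by asking about linear rank statistics. The desired statement is that, with probability at least $1-\delta$,

$$|T_n-\mathbb ET_n|\le\sqrt{2\tilde\sigma_n^2\,x}+r(x),\qquad x=\frac{\ln(a/\delta)}{n}, \tag{2}$$

where $\tilde\sigma_n^2$ estimates the asymptotic variance, $a$ is a constant and $r(x)=Cx$.

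Asymptotic normality of rank statistics requires little of $\varphi$ and even allows jumps [6, 8]. Cramér-type asymptotics appear in [14]. Finite-sample results have asked for more regularity. Clémençon, Limnios and Vayatis [3, 4] linearize the two-sample statistic and bound its tails for nondecreasing $\varphi\in C^2[0,1]$. Maurer and Pontil [11], building on [10], prove an empirical Bernstein inequality for statistics with *weak interactions*, a hypothesis that forces $\varphi$ to be Lipschitz. We know of no earlier necessary condition for (2).

For $\varphi$ of bounded variation, and with (2) required for all distributions, all $n$ and all $\delta$, we prove three things. (i) A linear remainder is possible exactly when $\varphi$ is absolutely continuous and $\varphi'$ has variation $O(1/t)$ on $[t,1-t]$. This covers every bounded convex or concave function, Lipschitz or not, but excludes some $C^1$ functions. (ii) A remainder $o(\sqrt x)$ is possible exactly when $\varphi$ is absolutely continuous. (iii) If the condition in (i) holds near both endpoints, an explicit modulus of continuity gives the order of the best remainder.

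Section 2 fixes the notation and recalls the tools we use. Section 3 contains the inequality, the lower bounds and the computation of the variance estimate. Section 4 gives test set bounds and a counterexample at the 95% level.

## 2 Background

### 2.1 Notation

We observe $n\ge3$ independent copies of $(S,Y)\sim P$, where $Y\in\{0,1\}$ and the score $S$ has a continuous distribution function $F$. Put $U:=F(S)$ and $\eta(u):=\mathbb P(Y=1\mid U=u)$. When $S$ is uniform on $(0,1)$ we write $P=P_\eta$.

The function $\varphi:(0,1)\to\mathbb R$ is right-continuous, of bounded variation and not identically zero, and $\Phi(u):=\int_0^u\varphi$. For a function $\psi$, let $\|\psi\|_I$ be the sum of $\sup_I|\psi|$ and the total variation of $\psi$ on $I$. We omit $I$ when it is $(0,1)$. Define

$$[\varphi]:=\sup_{0<t<1/2}t\,|d\varphi'|([t,1-t]),\qquad \|\varphi\|_*:=\|\varphi\|+[\varphi].$$

Here $[\varphi]=\infty$ unless $\varphi$ is absolutely continuous and $\varphi'$ has a version of locally bounded variation, which we take right-continuous.

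For a finite signed measure $\nu$ on $\mathbb R$, define its translates by $\int s\,d\nu_t=\int s(v-t)\,d\nu(v)$, and let

$$\omega(\nu,h):=\sup_{0\le t\le h}\|\nu_t-\nu\|_{\rm TV}.$$

This modulus is subadditive in $\nu$ and in $h$. The positive constants $c,C$ may change from line to line.

### 2.2 Linear Rank Statistics and Tail Inequalities

**Definition 1.** The criterion estimated by $T_n$ is $W(P):=\mathbb E\,Y\varphi(U)=\int\varphi\eta$. Its influence function and asymptotic variance are

$$f(u,y):=y\varphi(u)+\int_{(u,1)}\eta\,d\varphi-\bar g,\qquad \sigma^2(P):=\mathbb Ef(U,Y)^2,$$

where $g(u):=\eta(u)\varphi(u)+\int_{(u,1)}\eta\,d\varphi$ and $\bar g:=\int_0^1g$. We use $f$ only when $\varphi$ is absolutely continuous or $\eta$ is Lipschitz.

Conditioning on one observation gives

$$\mathbb ET_n=\int\eta\,\Pi_n\varphi,\qquad \Pi_n\varphi(u):=\mathbb E\,\varphi\Big(\frac{\mathrm{Bin}(n-1,u)+\xi}{n}\Big), \tag{3}$$

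with $\xi$ independent and uniform on $(0,1)$. This $\Pi_n$ is the Kantorovich operator. By dominated convergence, $\mathbb ET_n\to W(P)$.

**Theorem 1** (see [2]). *Let $G$ be a bounded function of $n$ independent variables, let $\kappa(z):=e^z-z-1$, and let $\mathrm{Ent}(e^G):=\mathbb E[Ge^G]-\mathbb Ee^G\ln\mathbb Ee^G$.*

*(a) If changing one variable changes $G$ by at most $d$, then $\mathbb P(|G-\mathbb EG|>\varepsilon)\le2e^{-2\varepsilon^2/(nd^2)}$.*

*(b) If $G_i$ does not depend on the $i$-th variable, then $\mathrm{Ent}(e^G)\le\sum_i\mathbb E[e^G\kappa(G_i-G)]$.*

*(c) For bounded $G'$, $\mathbb E[G'e^G]\le\mathrm{Ent}(e^G)+\mathbb Ee^G\ln\mathbb Ee^{G'}$.*

*(d) If $\ln\mathbb Ee^{\lambda(G-\mathbb EG)}\le \lambda^2v/(2(1-d\lambda))$ for $0<\lambda<1/d$, then $\mathbb P(G-\mathbb EG>\sqrt{2vL}+dL)\le e^{-L}$ for all $L>0$.*

We also use the data-processing bound, valid for every event $E$:

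$$P^n(E)\ln\frac1{Q^n(E)}\le n\,\mathrm{KL}(P\|Q)+\ln2. \tag{4}$$

**Definition 2.** A nondecreasing $r:[0,\infty)\to[0,\infty)$ is an *admissible remainder* for $\varphi$ if there are a constant $a\ge1$ and statistics $\tilde\sigma_n\ge0$, not depending on $\delta$, such that:

1. (2) holds with probability at least $1-\delta$ for all $P$, $n\ge3$ and $\delta\in(0,1)$;
2. $\mathbb P(\tilde\sigma_n>\sigma(P)+\varepsilon)\to0$ for every $\varepsilon>0$ and every $P=P_\eta$ with $\eta$ Lipschitz.

*Remark 1.* The second requirement makes the leading term of (2) sharp. It imposes neither a form nor a rate of convergence on the variance estimate.

## 3 Main Results

We begin with the effect of deleting observations. Let $T^{(i)}$ and $T^{(ik)}$ be the statistic (1) recomputed without observation $i$, respectively without $i$ and $k$. Set

$$D_i:=n(T_n-T^{(i)}),\qquad H_{ik}:=n(T_n-T^{(i)}-T^{(k)}+T^{(ik)})\quad(i\ne k),$$

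with $H_{ii}:=0$ and $q_i:=\sum_kH_{ik}^2$.

**Lemma 1** (Deletion lemma). *For every sample without ties, $|D_i|\le3\|\varphi\|$. Moreover, there is an absolute constant $B\ge3$ such that, if $\|\varphi\|_*\le1$, then $\|q\|_2\le B^2$ and $\|H\|_{\ell^p\to\ell^p}\le Bp$ for all $p\ge2$.*

*Proof.* Index the observations by rank. Give them weights $w_j$, let $N=\sum w_j$ and $u_j=(w_1+\dots+w_j)/N$, and put
$$T(w)=\sum_jy_j[\Phi(u_j)-\Phi(u_{j-1})].$$
Unit weights give $T_n$, and a zero weight deletes an observation.

Let $w_i=s$ and $\alpha_j=\mathbb 1_{\{i\le j\}}-u_j$, so that $\partial_su_j=\alpha_j/N$. Then $N|\partial_sT|$ is at most the variation of the sequence $\varphi(u_j)\alpha_j$, which is at most $2\|\varphi\|$. Integrating over $s\in(0,1)$ gives the first claim.

Now let $i<k$, $w_i=s$, $w_k=t$ and $\beta_j=\mathbb 1_{\{k\le j\}}-u_j$. On $(0,1]^2$ the function $\partial_sT$ is locally Lipschitz in $t$. Almost everywhere, $N^2|\partial_t\partial_sT|$ is at most the variation of the sequence
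$$\varphi'(u_j)\alpha_j\beta_j-\varphi(u_j)(\alpha_j+\beta_j),$$
read as zero for $j=0,n$. The second term has variation at most 4. In the first, $\alpha_j\beta_j$ equals $u_j^2$, $-u_j(1-u_j)$ or $(1-u_j)^2$ according as $j<i$, $i\le j<k$ or $j\ge k$.

Since $\|\varphi\|_*\le1$, we have $|\varphi'(u)|\le C/(u(1-u))$. Summing over dyadic intervals yields
$$\|u^2\varphi'\|_{(0,z]}\le\frac C{1-z},\qquad \|u(1-u)\varphi'\|_{[v,z]}\le C\ln\frac e{v(1-z)},\qquad\|(1-u)^2\varphi'\|_{[v,1)}\le\frac Cv.$$
The relevant endpoints satisfy
$$1-u_{i-1}\ge\frac{(n+1-i)(s+t)}{2n},\quad u_i\ge\frac{is}n,\quad1-u_{k-1}\ge\frac{(n+1-k)t}n,\quad u_k\ge\frac{k(s+t)}{2n}.$$
The functions $1/(s+t)$, $\ln s$ and $\ln t$ are integrable on the unit square, and $N\ge n/3$. Hence, with $\ell_j=\ln\frac nj+\ln\frac n{n+1-j}$,

$$|H_{ik}|\le C\Big(\frac1{\max(i,k)}+\frac1{n+1-\min(i,k)}+\frac{\ell_i+\ell_k}n\Big). \tag{5}$$

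By Hardy's inequality and its dual [9], each of the first two matrices has $\ell^p$ operator norm at most $p+p/(p-1)$. Comparison with an integral gives $\|\ell\|_m\le2m\,n^{1/m}$ for $m\ge1$, so Hölder's inequality bounds the norm of the third by $Cp$. Finally, (5) gives
$$q_i\le C\Big(\frac1i+\frac1{n+1-i}+\frac{1+\ell_i^2}n\Big),$$
whence $\|q\|_2\le C$. $\square$

Replacing one observation thus changes $T_n$ by at most $6\|\varphi\|/n$. By Theorem 1(a),

$$\mathbb P\big(|T_n-\mathbb ET_n|>5\|\varphi\|\sqrt{L/n}\big)\le2e^{-L}. \tag{6}$$

In particular $T_n\to W(P)$ in probability, and $5\|\varphi\|\sqrt x$ is always admissible, with $\tilde\sigma_n=0$.

### 3.1 Empirical Bernstein Inequalities

**Definition 3.** The jackknife variance estimate is $\hat\sigma_n^2:=\frac1n\sum_iD_i^2$. We also use the K-functional
$$K(x):=\inf_\psi\big\{\sqrt x\,\|\varphi-\psi\|+x\|\psi\|_*\big\}\le x\|\varphi\|_*.$$

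**Theorem 2.** *There is an absolute constant $C$ such that, for all $P$, $n\ge3$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|T_n-\mathbb ET_n|\le\sqrt{2\hat\sigma_n^2x}+CK(x),\qquad x=\frac{\ln(5/\delta)}n. \tag{7}$$

*If $\varphi$ is absolutely continuous, then $\hat\sigma_n\to\sigma(P)$ in probability for every $P$, so $CK$ is admissible.*

*Proof.* First suppose $\|\varphi\|_*=1/B$, so that $|D_i|\le1$, $\|H\|_{\ell^p\to\ell^p}\le p$ and $\|q\|_2\le1$. Put
$$X=nT_n,\qquad V=1+\sum_kD_k^2,\qquad V_i=1+\sum_{k\ne i}(D_k-H_{ik})^2.$$
Since $D_k-H_{ik}=n(T^{(i)}-T^{(ik)})$, the variable $V_i$ does not depend on observation $i$. We have $V-V_i=D_i^2+2(HD)_i-q_i$ and $\|D\|_p\le V^{1/p}$. Therefore $\sum_i|V-V_i|^p\le(3p)^pV$ for $p\ge2$, and
$$\sum_i\kappa(\theta(V_i-V))\le V\sum_{p\ge2}(3e|\theta|)^p\le80\,\theta^2V\qquad(|\theta|\le1/80).$$

Let $v=\mathbb EV$ and $\Lambda(\theta)=\ln\mathbb Ee^{\theta V}$. Theorem 1(b) gives $(\Lambda/\theta)'\le80\Lambda'$. Integrating on each side of zero, for $0<\lambda<1/80$,
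$$\Lambda(\lambda)\le\frac{\lambda v}{1-80\lambda},\qquad\Lambda(-\lambda)\le\frac{-\lambda v}{1+80\lambda}\le-\lambda v+80\lambda^2v.$$
The second bound gives $\mathbb P(V\le v-\varepsilon)\le e^{-\varepsilon^2/(320v)}$. Thus, except with probability $e^{-L}$,

$$\sqrt v\le\sqrt V+2\sqrt{80L}. \tag{8}$$

Next, $\kappa(\pm\lambda D_i)\le\kappa(\lambda)D_i^2$. Parts (b) and (c) of Theorem 1 give
$$\mathrm{Ent}(e^{\lambda X})\le\frac{\kappa(\lambda)}\lambda\Big(\mathrm{Ent}(e^{\lambda X})+\Lambda(\lambda)\mathbb Ee^{\lambda X}\Big).$$
Using $\kappa(\lambda)\le\lambda^2/(2-2\lambda/3)$, we obtain
$$\frac{d}{d\lambda}\frac{\ln\mathbb Ee^{\lambda X}}\lambda=\frac{\mathrm{Ent}(e^{\lambda X})}{\lambda^2\mathbb Ee^{\lambda X}}\le\frac v{2(1-81\lambda)}\qquad(0<\lambda<1/81).$$
The same holds for $-X$. Integrate, apply Theorem 1(d) and insert (8). For $L\ge1$, except with probability $3e^{-L}$,
$$|X-\mathbb EX|\le\sqrt{2(V-1)L}+108L.$$
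By homogeneity, this is (7) with remainder $108B\|\varphi\|_*x$.

For general $\varphi$, apply this bound to $\psi$ and (6) to $\varphi-\psi$. As a function of $\varphi$, $\hat\sigma_n$ is a seminorm bounded by $3\|\varphi\|$, so the estimates for $\varphi$ and $\psi$ differ by at most $3\|\varphi-\psi\|$. A nearly optimal $\psi$ gives (7).

It remains to prove consistency. The quantity $\sigma(P)$ is also a bounded seminorm, and polynomials are $\|\cdot\|$-dense among absolutely continuous functions. So we may take $\varphi$ polynomial. The derivative computed in Lemma 1 then gives, uniformly in the rank $i$,
$$D_i=y_i\varphi(\tfrac in)+\frac1n\sum_{j>i}y_j\varphi'(\tfrac jn)-\frac1n\sum_jy_j(u\varphi)'(\tfrac jn)+O(1/n).$$
Since $\bar g=\int\eta\,(u\varphi)'$, the Glivenko–Cantelli theorem shows that $\max_i|D_i-f(U_{(i)},y_i)|\to0$. The law of large numbers concludes the proof. $\square$

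*Remark 2.* Combining the entropy method with concentration of a variance proxy goes back to [1] and is the scheme of [10]. Matrices of second differences also appear in [7]. The ingredient specific to ranks is (5). Weak interactions [11] require every mixed second difference to be $O(n^{-2})$. Flipping one label and moving another point across it shows that this forces $\varphi$ to be Lipschitz.

### 3.2 Lower Bounds and the Exact Condition

In the next three lemmas, $r$ is admissible and we normalize $\|\varphi\|=1$. Constants may depend on $\varphi$. To $\eta$ we attach
$$b(u):=\int_0^u(g-\bar g),$$
extended by zero outside $[0,1]$. Then $|f|\le2$, $\sigma\le1$, $|b|\le1$, and $b$ is 2-Lipschitz and linear in $\eta$.

For $|h|\le1/4$, let $Q_h$ have density $1+hf$ with respect to $P_\eta$. Its score distribution function is $u+hb(u)$. By Fubini's theorem, $\sigma^2=\int\eta\varphi f(\cdot,1)+\int\eta b\,d\varphi$. With $\Delta_h(u):=\varphi(u+hb(u))-\varphi(u)$, it follows that

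$$R(h):=W(Q_h)-W(P_\eta)-h\sigma^2=\int\eta\,\Delta_h\,\big(1+hf(\cdot,1)\big)-h\int\eta b\,d\varphi. \tag{9}$$

Along $Q_h$, the leading term of (2) is used up by $h\sigma^2$, so the remainder has to cover $R(h)$.

**Lemma 2.** *We have $r(x)\ge cx$ for $0<x\le1$. For every Lipschitz $\eta$ and $0<|h|\le1/4$,*

$$\operatorname{sign}(h)R(h)\le2h^2\sigma^2+r(h^2\sigma^2). \tag{10}$$

*Proof.* We use the classical change-of-measure argument. Let $P=P_\eta$ with $\eta$ Lipschitz. We claim that

$$\mathrm{KL}(P\|Q)<x\quad\Longrightarrow\quad|W(Q)-W(P)|\le\sigma(P)\sqrt{2x}+r(x). \tag{11}$$

Suppose not, and let $E_n=\{|T_n-W(P)|\le\varepsilon,\ \tilde\sigma_n\le\sigma(P)+\varepsilon\}$. For small $\varepsilon$ and large $n$, inequality (2) for $Q$ at level $\delta=ae^{-nx}$ fails on $E_n$. Hence $Q^n(E_n)\le ae^{-nx}$, while $P^n(E_n)\to1$. This contradicts (4).

Apply (11) with $\eta\equiv0$, for which $\sigma=0$. Let $Q$ have uniform scores and regression function $\frac x4\mathbb 1_{\{\varphi>0\}}$ or $\frac x4\mathbb 1_{\{\varphi<0\}}$. This gives $r(x)\ge\frac x8\int|\varphi|$.

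Inequality (10) is trivial if $\sigma=0$. Otherwise, $-\ln(1+z)\le-z+z^2/2+\frac23|z|^3$ for $|z|\le\frac12$ gives
$$\mathrm{KL}(P\|Q_h)<x:=\tfrac12h^2\sigma^2(1+4|h|)\le h^2\sigma^2.$$
Since $\sigma\sqrt{2x}\le|h|\sigma^2+2h^2\sigma^2$, (11) implies (10). $\square$

We now choose $\eta$ to correlate with the irregularities of $\varphi$. The difficulty is that the displacement $b$ itself depends on $\eta$.

**Lemma 3** (Interior). *For every Lipschitz $\chi:(0,1)\to[0,1]$ with compact support, there is $C_\chi$ such that*
$$h\,\omega(\chi\,d\varphi,h)\le C_\chi\,r(h^2)\qquad(0<h\le1/4).$$

*Proof.* Let $\eta_0=\frac12-\frac14\Phi$, with associated functions $g_0,b_0$. Then $dg_0=\varphi\,d\eta_0=-\frac14\varphi^2du$. So $b_0$ is concave on $[0,1]$, not affine, and zero at both ends. It is therefore positive inside.

Fix $u_0\in(0,1)$ and put $\beta=b_0(u_0)$ and $\varepsilon=\beta/400$. By a partition of unity, we may assume that $\chi$ is supported within $\varepsilon$ of $u_0$. Write $\nu=\chi\,d\varphi$ and $\omega(\cdot)=\omega(\nu,\cdot)$. For Lipschitz $s:\mathbb R\to[-1,1]$, take $\eta=\eta_0+\varepsilon\chi s$. On the support of $\chi$ we then have $|b-\beta|\le4\varepsilon=\beta/100$. No constant below depends on $s$.

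*Step 1: rewriting $R$.* Let $0<k\le h$, and let $\tau$ be the inverse of $u\mapsto u+kb(u)$. Fubini's theorem gives
$$\int\eta\Delta_k=\int\!\!\int_{\tau(v)}^v\eta(u)\,du\,d\varphi(v),\qquad\int|\Delta_k|\le k.$$
Also $|v-\tau(v)-kb(v)|\le2k^2$. By (9), $R(k)$ is within $4k^2$ of
$$\int\!\!\int_0^{kb(v)}[\eta(v-t)-\eta(v)]\,dt\,d\varphi(v).$$
As $\eta_0$ and $\chi$ are fixed Lipschitz functions, Lemma 2 yields

$$\int\!\!\int_0^{kb(v)}[s(v-t)-s(v)]\,dt\,d\nu(v)\le Cr(h^2). \tag{12}$$

*Step 2: freezing the displacement.* Put $\lambda=k\beta$ and $e_t(v)=\mathbb 1_{\{t<kb(v)\}}-\mathbb 1_{\{t<\lambda\}}$. The error made by replacing $kb(v)$ with $\lambda$ in (12) is the integral, over $|t-\lambda|\le\lambda/100$, of
$$\int e_t(v)[s(v-t)-s(v)]\,d\nu=\int e_t(v+t)s(v)\,d(\nu_t-\nu)+\int[e_t(v+t)-e_t(v)]s(v)\,d\nu.$$
The first term on the right has modulus at most $\omega(2\lambda)$. In the second, the bracket vanishes unless $|t-kb(v)|\le4h^2$, so its total contribution is at most $8h^2$ in modulus.

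Let $\Gamma(\lambda)=\int_0^\lambda(\nu_t-\nu)\,dt$. Taking the supremum over $s$ gives
$$\|\Gamma(\lambda)\|_{\rm TV}\le Cr(h^2)+\frac\lambda{50}\,\omega(2\lambda)\qquad(0<\lambda\le\beta h).$$

*Step 3: absorbing the error.* Let $l=\beta h/2$. For $0<t\le l$,
$$l(\nu_t-\nu)=\Gamma(t+l)-\Gamma(t)-(\Gamma(l))_t.$$
Since $\omega(4l)\le4\omega(l)$, we get $l\omega(l)\le Cr(h^2)+\frac{24}{50}l\omega(l)$. Rearrange and use $\omega(h)\le\lceil2/\beta\rceil\omega(l)$. $\square$

The constant in Lemma 3 deteriorates near 0 and 1, where we need a different argument.

**Lemma 4** (Endpoints). *If $r(x)=C_0x$, then $[\varphi]<\infty$.*

*Proof.* By Lemma 3, $\omega(\chi\,d\varphi,h)=O(h)$. Hence $|\int s'\chi\,d\varphi|\le C\sup|s|$ for smooth $s$. So $\varphi$ is absolutely continuous and $\varphi'$ has locally bounded variation. Below, constants may depend on $C_0$ but not on $t$.

*Step 1: the second variation.* Let $J=[t,2t]\subset(0,1)$, with both endpoints continuity points of $\varphi'$. Consider
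$$\eta=\iota\,\mathbb 1_{(0,t)}+\zeta\,\mathbb 1_J,\qquad\iota\in\{0,1\},\quad0\le\zeta\le1,$$
and first assume $\eta$ Lipschitz. If $\iota=1$, then $f(\cdot,1)=b'$ on $(0,t)$, and this interval contributes exactly
$$\Phi(t+hb(t))-\Phi(t)-hb(t)\varphi(t)$$
to (9). On $J$, use Taylor's formula with integral remainder against $d\varphi'$, then Fubini's theorem and dominated convergence. As $h\to0$ from either side, $2R(h)/h^2$ tends to
$$\Xi:=\iota\,\varphi'(t)b(t)^2+\int_J\zeta b^2\,d\varphi'+2\int_J\zeta\varphi'b\,f(\cdot,1)\,du.$$
Using both signs in (10),

$$|\Xi|\le2(C_0+2)\sigma^2. \tag{13}$$

Both sides are continuous in $\zeta\in L^1(du+|d\varphi'|)$ under the constraint $0\le\zeta\le1$, and the endpoints of $J$ carry no mass. So (13) extends to all Borel $\zeta:J\to[0,1]$.

For $\iota=1$ and $\zeta=0$ we have $b(t)=\varphi(t)t(1-t)$ and $\sigma^2=\varphi(t)^2t(1-t)$. Since $\varphi'=0$ almost everywhere on $\{\varphi=0\}$, (13) and right-continuity give

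$$|\varphi'(t)|\le C/t\qquad(0<t<1/2). \tag{14}$$

*Step 2: polarization.* Let $t\le1/40$, $M=\sup_J|\varphi|$ and $A=\|\varphi\|_J$. We may assume $A>0$, since otherwise $|d\varphi'|(J)=0$. On $(0,t)$ we have $g=\iota\varphi(t)+\int_J\zeta\,d\varphi$. Hence $|g|\le A\mathbb 1_{(0,2t]}$ whenever $|\zeta|\le1$, and on $J$,
$$|b|\le4tA,\qquad|b'|\le2A,\qquad|f(\cdot,1)|\le2A.$$
If $0\le\zeta\le1$, then likewise $\sigma^2\le2tA^2$.

By (13) and (14), $G(\zeta):=\int_J\zeta b^2d\varphi'$ satisfies $|G(\zeta)|\le CtA^2$ for $0\le\zeta\le1$. Now $G$ is a polynomial of degree at most 3 along every line. Using lines through $\zeta\equiv\frac12$, the bound extends to $|\zeta|\le2$ with a larger constant. It then also bounds the derivative at zero of $z\mapsto G(\zeta_1+zs)$, for $|\zeta_1|,|s|\le1$:
$$\Big|\int_Js\,b_1^2\,d\varphi'+2\int_Jb_1b_s\,\zeta_1\,d\varphi'\Big|\le CtA^2.$$
Here $b_1$ corresponds to $(\iota,\zeta_1)$ and $b_s$ to $(0,s)$.

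Suppose that $\zeta_1d\varphi'=dm$ on $J$ for a function $m$ with $|m|\le C/t$. Integration by parts then bounds the second integral by $CtA^2$. Taking for $s$ the sign of $d\varphi'$, we obtain

$$\min_Jb_1^2\cdot|d\varphi'|(J)\le CtA^2. \tag{15}$$

*Step 3: choosing $\zeta_1$.* If $M\ge A/5$, pick $z\in J$ with $|\varphi(z)|=M$. Take $\iota=1$, $\zeta_1=\mathbb 1_{[t,z]}$ and $m(u)=\varphi'(\min(u,z))$. Then $b_1(u)=\varphi(z)(\min(u,z)-uz)$, so $|b_1|\ge tA/6$ on $J$.

If $M<A/5$, take $\iota=0$, $m=|\varphi'|$, and for $\zeta_1$ a density $dm/d\varphi'$ bounded by 1. We can choose it equal to $\operatorname{sign}\varphi'$ on the open set where $\varphi'$ locally has a constant nonzero sign. That set contains almost all of $\{\varphi'\ne0\}$, so $\zeta_1d\varphi=|d\varphi|$. Thus $g=A-M$ on $(0,t)$, $g\ge-M$ on $J$, and $|\bar g|\le2tA$. It follows that on $J$,
$$b_1\ge t(A-2M)-4t^2A\ge tA/2.$$

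In both cases $|m|\le C/t$ by (14), and (15) gives $|d\varphi'|([t,2t])\le C/t$. Only countably many $t\le1/40$ were excluded, so we can sum over a dyadic sequence. The reflection $u\mapsto1-u$ preserves admissibility and handles the other endpoint. $\square$

**Theorem 3** (Exact conditions and optimal remainder). *Let $\varphi\not\equiv0$ be right-continuous and of bounded variation.*

*(a) Some remainder $r(x)=Cx$ is admissible if and only if $[\varphi]<\infty$.*

*(b) Some remainder with $r(x)=o(\sqrt x)$ as $x\to0$ is admissible if and only if $\varphi$ is absolutely continuous.*

*(c) Suppose $\varphi=\varphi_0+\varphi_1$, where $\|\varphi_0\|_*<\infty$ and $d\varphi_1$ has compact support in $(0,1)$. Let*
$$r^*(x):=x+\sqrt x\;\omega(d\varphi_1,\sqrt x).$$
*There are $c,C>0$, depending only on $\varphi_0$ and $\varphi_1$, such that $Cr^*$ is admissible and every admissible $r$ satisfies $r\ge cr^*$ on $(0,1/16]$.*

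*Proof.* Part (a) follows from Theorem 2 and Lemma 4.

For (b), if $\varphi$ is absolutely continuous, polynomial approximation gives $K(x)=o(\sqrt x)$. Conversely, Lemma 3 gives $\omega(\nu,h)\to0$ for each $\nu=\chi\,d\varphi$. Then $\nu$ is the limit in total variation of the absolutely continuous measures $h^{-1}\int_0^h\nu_t\,dt$, so it is absolutely continuous. This last step is Plessner's classical criterion.

For the lower bound in (c), take $\chi=1$ on the support of $d\varphi_1$. Since $\chi\varphi_0'$ has bounded variation, $\omega(d\varphi_1,h)\le\omega(\chi\,d\varphi,h)+Ch$. Now apply Lemmas 2 and 3.

For the upper bound, if $\varphi$ is not absolutely continuous, then $\omega(d\varphi_1,\cdot)$ is bounded below and (6) suffices. Otherwise, extend $\varphi_1$ by constants, let $h=\sqrt x$, and take the Steklov mean $\psi_1(u)=h^{-1}\int_0^h\varphi_1(u-t)\,dt$. It satisfies
$$\|\varphi_1-\psi_1\|\le2\omega(d\varphi_1,h),\qquad\|\psi_1\|_*\le\|\varphi_1\|+\omega(d\varphi_1,h)/h.$$
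Using $\psi=\varphi_0+\psi_1$ gives $K\le Cr^*$, and Theorem 2 applies. $\square$

*Remark 3.* The proof of (11) uses only that $T_n$ and its target converge to $W$. The lower bounds therefore persist if $\mathbb ET_n$ is replaced by $W(P)$ and $T_n$ by any consistent estimator that does not depend on $\delta$. The condition $[\varphi]<\infty$ has the form of Muckenhoupt's criterion for weighted Hardy inequalities [12], which reflects the term $\int\zeta b^2d\varphi'$ in (13).

*Example 1.* Theorem 3 and Lemma 2 give the following orders for the best remainder, where $0<u_0<1$.

| Score-generating function | Best remainder as $x\to0$ |
|---|---|
| bounded and convex or concave, such as $u^q$ $(q>0)$ or $(u-u_0)_+$ | $x$ |
| $(u-u_0)_+^\alpha$, $0<\alpha<1$ | $x^{(1+\alpha)/2}$ |
| $u\mathbb 1_{\{u\ge u_0\}}$ (local AUC) or $\mathbb 1_{\{u\ge u_0\}}$ | $\sqrt x$ |

The first row uses $[\varphi]\le4\sup|\varphi|$. The other two use $\omega\asymp h^\alpha$ and $\omega\asymp1$.

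### 3.3 Efficient Computation of the Jackknife Estimate

As in [13], the cost of the variance estimate is that of one sort.

**Proposition 1.** *If $\Phi$ can be evaluated in constant time, then $T_n$ and $\hat\sigma_n^2$ can be computed in $O(n\ln n)$ operations.*

*Proof.* After sorting, $T_n$ and $T^{(1)}$ take linear time. The other values follow from
$$T^{(i+1)}-T^{(i)}=(y_i-y_{i+1})\Big[\Phi\big(\tfrac i{n-1}\big)-\Phi\big(\tfrac{i-1}{n-1}\big)\Big].\qquad\square$$

## 4 Applications and Discussion

### 4.1 Test Set Bounds

A scoring function trained on separate data determines a law $P$. To certify $W(P)$ from a test set, we need the bias of $T_n$.

**Proposition 2.** *If $\varphi$ is bounded and convex or concave, then $|\mathbb ET_n-W(P)|\le2\|\varphi\|/n$. In general, $|\mathbb ET_n-W(P)|\le C\|\varphi\|_*(\ln n)/n$ with $C$ absolute.*

*Proof.* By (3), it suffices to bound $\|\Pi_n\varphi-\varphi\|_{L^1}$. Let $m(u)=((n-1)u+\frac12)/n$. As $|m(u)-u|\le1/(2n)$, we have $\|\varphi-\varphi\circ m\|_{L^1}\le\|\varphi\|/n$. For convex $\varphi$, Jensen's inequality gives $\Pi_n\varphi\ge\varphi\circ m$. Since $\Pi_n$ preserves integrals,
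$$\|\Pi_n\varphi-\varphi\circ m\|_{L^1}=\int(\varphi-\varphi\circ m)\le\|\varphi\|/n.$$
This proves the first claim.

For the second, extend $\varphi$ by constants outside $[1/n,1-1/n]$ and call the result $\psi$. This costs $O(\|\varphi\|/n)$, because $\Pi_n$ contracts $L^1$. The function $\psi$ is an affine function of norm $O(\|\varphi\|_*)$ plus an integral, against $d\psi'(v)$, of the hinges $(v-u)_+$ for $v\le\frac12$ and $(u-v)_+$ for $v>\frac12$. Apply the first claim to each of these, and use $\int\min(v,1-v)\,|d\psi'|\le C\|\varphi\|_*\ln n$. $\square$

Consequently, for every convex or concave $\varphi$ with values in $[0,1]$, with probability at least $1-\delta$,
$$|T_n-W(P)|\le\sqrt{\frac{2\hat\sigma_n^2\ln(5/\delta)}n}+\frac{C\ln(5/\delta)}n.$$
The constant is absolute. It does not grow with $q$ for $u^q$, nor with $k$ for the discount $1/\log_2(2+k(1-u))$.

### 4.2 Failure at a Fixed Confidence Level

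The lower bounds of Theorem 3 use exponentially small $\delta$ and the sharp leading constant. The next example needs neither.

**Proposition 3.** *For each $\gamma\in(1,2)$ there are a nondecreasing $\varphi$ with $(\gamma-1)$-Hölder derivative, sample sizes $n_j\to\infty$ and distributions $P_j$ with*
$$\frac{\sigma(P_j)}{\sqrt{n_j}}\le\frac{Cn_j^{-\gamma/2}}{(\ln n_j)^{3/2}},$$
*such that the following holds. Any interval based on $n_j$ observations that covers $W(P)$ with probability at least $0.95$ for every $P$ has length at least $c\,n_j^{-\gamma/2}/\ln n_j$ with $P_j$-probability at least $\frac12$.*

*Proof.* For $j\ge3$ let $l_j=2^{-j}$, $h_j=2^{-2^j}$, $n_j=1/(16h_j^2)$ and $I_j=[\frac12+l_j,\frac12+2l_j]$. Set $\varphi(0+)=0$ and
$$\varphi'(u)=h_j^{\gamma-1}\Big(\sin\frac{\pi(u-1/2)}{h_j}\Big)_+\quad\text{on }I_j,$$
with $\varphi'=0$ elsewhere. The derivative vanishes at the ends of each $I_j$ and is $(\gamma-1)$-Hölder.

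Fix $j$ and drop the index. Let $P=P_\eta$, where $\eta$ is the indicator of the part of $I$ on which the sine is negative. Then $\eta\,d\varphi=0$, and $\varphi\le2lh^{\gamma-1}$ on $I$. Hence $\sigma^2\le\int\eta\varphi^2\le2l^3h^{2\gamma-2}$. As $\ln n\asymp1/l$, this is the stated bound on $\sigma$.

Let $Q$ keep the law of $Y$ given $S$, but give $S$ density $1+2h$ on $(0,\frac12)$, density 1 on $[\frac12,\frac34]$ and density $1-4h$ on $(\frac34,1)$. Then $n\,\mathrm{KL}(P\|Q)\le6nh^2=3/8$.

On $I$ the new distribution function is $u+h$. At least $l/(4h)$ flat pieces of $\varphi$ are thereby shifted onto rising pieces, and each contributes $h^{\gamma+1}/\pi$. So
$$W(Q)-W(P)=\int\eta(u)[\varphi(u+h)-\varphi(u)]\,du\ge\frac{lh^\gamma}{4\pi}.$$
By (4), under $P$ the interval misses $W(Q)$ with probability at most $(\frac38+\ln2)/\ln20<0.36$. It misses $W(P)$ with probability at most $0.05$. It therefore contains both with probability above $\frac12$. $\square$

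For these $\varphi$, no constant $C$ makes length $C(\sigma/\sqrt n+1/n)$ attainable uniformly over distributions and sample sizes.

## 5 Conclusion

For score-generating functions of bounded variation, the sharp empirical Bernstein inequality extends to linear rank statistics exactly when $[\varphi]<\infty$. Beyond that class no consistent variance estimate restores it, and Theorem 3(c) measures the loss when the roughness lies inside the interval.

Three matters remain open. We have not evaluated the absolute constant in (7), and our proof would give a large one. We do not know the best remainder when roughness accumulates at an endpoint. Unbounded score-generating functions, such as normal scores, lie outside our assumptions.
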